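# How Many Principal Networks Are There? Saturation and Identifiability of Semi-Symmetric Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-Symmetric Tensor PCA (SS-TPCA) describes $T$ networks on $p$ nodes as linear combinations of "principal networks," each an orthogonal projection. We ask how many principal networks are needed before the model fits every data set exactly. The answer does not grow with $p$: any $T$ real symmetric matrices lie in the span of $2T+3$ projections, while almost every collection needs at least $2T+1$ once $p>4T$. We also locate the transition for prescribed ranks. If all factors have rank $r\le p/2$ and $r\gg T\gg1$, then within a factor $1+o(1)$ of $Tp^2/\{2r(p-r)\}$ terms the model passes from being generically identifiable to fitting every tensor. The identifiability result allows unequal ranks, more factors than networks, and ranks whose sum far exceeds the number of nodes.

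## 1 Introduction

Principal components analysis has a natural end point: $T$ observations are reproduced exactly by $T$ components, however many features are recorded. This fact sets the scale for judging a fitted model. A good fit is informative only if the number of components is well below the number that would fit anything.

For network-valued data, Weylandt and Michailidis (2022) proposed SS-TPCA, which requires each component to have the form $VV^\top$ with $V^\top V=I$. Its end point is less evident. The spectral theorem uses $p$ projections for a single network, and different networks have different eigenvectors. In this paper we determine the end point to within two terms. We also show that the principal networks remain identifiable almost until it is reached.

### 1.1 Background and Related Work

Weylandt and Michailidis analyze a single factor and leave multi-factor identifiability aside. Liu et al. (2023) sharpen the single-factor theory and impose linear independence conditions when there are several factors. We have not found the question of exact fit in this literature.

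For one matrix the question is classical. Nakamura (1984) showed that every Hermitian matrix is a real combination of four Hermitian projections. Rabanovich (2016) gave real diagonal matrices that are not combinations of three. Treating $T$ matrices separately thus costs $4T$ projections. Theorem 1 gives the optimal leading constant, 2, using real projections.

For general additive decompositions, Blekherman and Teitler (2015) bound the maximal length by twice the smallest typical length. They cover a neighborhood of zero and rescale. Buczyński and Michałek (2026) study maximal CP rank through decompositions of zero with surjective differential. Both of our upper bounds use this perturb-and-rescale principle. Our task is to find configurations of projections at which it loses almost nothing.

SS-TPCA is a constrained block term decomposition. The generic uniqueness conditions for unconstrained blocks tabulated by Domanov and De Lathauwer (2020) require either at most $T$ terms, or that all ranks but one sum to at most $p$. The general dimension bounds of Blomenhofer and Casarotti (2023) give up as many terms as one term has parameters, which leaves nothing when $r\asymp p\gg T$. Our treatment of prescribed ranks follows the tradition of specializing tangent spaces (Alexander and Hirschowitz, 1995; Abo et al., 2009). As in Ballico et al. (2013), uniqueness is studied through the span of the slices.

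### 1.2 Notation

Let $\mathbb S^p$ denote the real symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$. A semi-symmetric tensor $\mathcal X\in\mathbb R^{p\times p\times T}$ has $T$ slices in $\mathbb S^p$. We write $\circ$ for the outer product, so $A\circ u$ has slices $u_tA$. Applied to subspaces, it denotes the span of such products.

A *projection* always means a real orthogonal projection. The projections of rank $r$ form a connected manifold of dimension $r(p-r)$, with tangent spaces
$$\mathscr T_P=\operatorname{span}\{vw^\top+wv^\top: v\in\operatorname{range}P,\ w\in\ker P\}.$$
*Generic* means outside a semialgebraic set of lower dimension. We often use the fact that a linear map depending algebraically on a point of a connected algebraic manifold attains its largest rank generically.

### 1.3 Our Contributions

We determine the number of principal networks needed for arbitrary data up to an additive two, and the smallest number needed on an open set exactly. For a prescribed rank, we show that the parameter count predicts the worst case to first order. Finally, we prove multi-factor identifiability up to nearly the same count.

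Section 2 sets up the model. Section 3 states the results and outlines the arguments, and Section 4 discusses their limits. Complete proofs appear in the Supplementary Materials.

## 2 The Multi-Factor SS-TPCA Model

The $(r_1,\dots,r_K)$-model is $\mathcal X=\sum_k d_kV_k\circ V_k\circ u_k$. Setting $P_k=V_kV_k^\top$ and absorbing $d_k$ into $u_k$ gives
$$\mathcal X=\sum_{k=1}^K P_k\circ u_k,\qquad \operatorname{rank}P_k=r_k,\quad u_k\in\mathbb R^T.\tag{1}$$

The *length* of $\mathcal X$ is the least $K$ for which (1) holds with some choice of ranks. Equivalently, it is the least number of projections whose span contains every slice. A model with given ranks is *saturated* if it represents every semi-symmetric tensor. It is *generically identifiable* if, for generic parameters, $\mathcal X$ has no other representation in that model, apart from reordering the terms.

We measure the size of a model by its *load*
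$$\Lambda=\sum_{k=1}^K\frac{2r_k(p-r_k)}{p^2}.$$
The model has $\Lambda p^2/2+KT$ parameters and the data have $Tp(p+1)/2$ coordinates, so one unit of load corresponds to about one network. With fewer parameters than coordinates, the representable tensors form a null set. With more, the model is not generically identifiable.

## 3 Saturation and Identifiability of SS-TPCA

Our main result concerns freely chosen ranks.

**Theorem 1.**

*(a) For all $p$ and $T$, every semi-symmetric $p\times p\times T$ tensor has length at most $2T+3$. Each projection may be taken to have rank $\lfloor p/2\rfloor$ or $\lceil p/2\rceil$.*

*(b) If $p>4T$, a generic tensor has length at least $2T+1$, and the tensors of length exactly $2T+1$ contain a nonempty open set.*

Part (a) assumes nothing about the data. It applies to sparse graphs, repeated spectra and pure noise alike. A dimension-free statement also holds at each prescribed rank.

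**Theorem 2.** *Let $r_1=\dots=r_K=r$ with $1\le r\le p/2$. If $\Lambda\ge(\sqrt T+4)^2$, the model is saturated.*

Just below the parameter count, the factors are unique.

**Theorem 3.** *Let $K\le p/2$ and $1\le r_k\le p/2$ for every $k$. If*
$$\Lambda\le(1-K/p)(T-2),$$
*the model is generically identifiable.*

Identifiability fails when $\Lambda\ge T(1+1/p)$. For large $p$, Theorem 3 is therefore sharp up to about two networks' worth of parameters.

**Corollary 4.** *Let all ranks equal $r\le p/2$, put $K_*=Tp^2/\{2r(p-r)\}$, and suppose that $T\to\infty$ and $r/T\to\infty$. For each fixed $\delta>0$, the model is eventually generically identifiable for $K\le(1-\delta)K_*$ and saturated for $K\ge(1+\delta)K_*$.*

Indeed, $\Lambda=TK/K_*$ and $K_*/p\le T/r\to0$. The parameter count is asymptotic to $K_*$, so neither threshold can be improved to first order.

### 3.1 Connection with Classical PCA

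A classical component can be any vector, and each component accommodates one observation. A projection has at most $p^2/4$ parameters, so it can accommodate at most half a network. Theorem 1 shows that this limit is attained for all data, up to three terms in total.

The restriction also brings uniqueness. Classical components need an orthogonality and ordering convention to resolve rotations within their span. Under Theorem 3, principal networks need no such convention. Table 1 shows how narrow the transition is.

| Number of factors | Behavior of the model |
|---|---|
| $K\le2T-5$ | Generically identifiable |
| $K\le2T$ | Represents only a null set |
| $K=2T+1$ | Represents an open set; not generically identifiable |
| $K\ge2T+3$ | Represents every tensor |

*Table 1: Factors of rank $p/2$, for $T\ge3$ and even $p\ge4T^2$.*

### 3.2 Sketch of Proof of Theorems 1–3

A matrix whose positive and negative eigenvalues pair off with a common sum is a combination of two projections. This imposes about $p/2$ conditions. We use three shared projections to move all $T$ slices into this class at once.

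The shared projections span a pencil $B+2tQ$. Perturbing $B$ solves all but $t-1$ of the conditions for slice $t$, without disturbing earlier slices to first order. Exactly $t-1$ earlier slices are available as corrections, and a generic rotation makes them effective.

For Theorems 2 and 3 we add one node at a time. A binary matrix records which projections gain rank at each step, and the Hamming distances between its rows count the new tangent directions. Large distances give a surjective differential, and small distances give an injective one.

## 4 Discussion

For $p>4T$, the maximal length is one of $2T+1$, $2T+2$ and $2T+3$. We do not determine which. Rabanovich's examples show that $2T+1$ is not a valid bound at $T=1$. We also do not know whether the $O(\sqrt T)$ excess in Theorem 2 can be replaced by a constant.

The results concern exact representations. The loadings we construct can be large, and we make no claim that greedy deflation finds them. Estimating the factors of Theorem 3 from noisy data is a separate problem.

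---

# Supplementary Materials

## A Proof of Theorem 1

The case $p=1$ is trivial, so let $q=\lfloor p/2\rfloor\ge1$. Call a matrix in $\mathbb S^p$ *paired* if its eigenvalues $\lambda_1>\dots>\lambda_p$ are simple and

- $\lambda_q>0>\lambda_{p+1-q}$;
- $\lambda_i+\lambda_{p+1-i}$ is the same for all $i\le q$;
- $\lambda_{q+1}=0$ when $p$ is odd.

The gradient of a simple eigenvalue is its eigenprojection, so the paired matrices form a submanifold $\Sigma$. Our first lemma is standard two-projection theory (Halmos, 1969).

**Lemma A.1.** *Every paired matrix is a linear combination of two projections of rank $q$.*

*Proof.* Put $\alpha_i=\lambda_i$ and $\beta_i=-\lambda_{p+1-i}$ for $i\le q$. Then $\alpha_i-\beta_i=\alpha_1-\beta_1$ and $0<\alpha_i\beta_i\le\alpha_1\beta_1$. For projections $P,P'$ onto lines at angle $\theta$ in a plane, $\alpha_1P-\beta_1P'$ has trace $\alpha_1-\beta_1$ and determinant $-\alpha_1\beta_1\sin^2\theta$. Some $\theta$ therefore gives eigenvalues $\alpha_i,-\beta_i$. Place a suitably rotated copy in each of the $q$ eigenplanes and sum. ∎

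The next lemma is an explicit instance of a classical independence property of symmetric pencils.

**Lemma A.2.** *There is a $q\times q$ matrix $M$ such that $H=M+M^\top=\operatorname{diag}(2,4,\dots,2q)$ and $G=MM^\top$ is positive definite and tridiagonal, with nonzero superdiagonal entries. Writing*
$$(G+tH)^i=\sum_{j=0}^it^jC_{ij},$$
*the matrices $C_{ij}$, $0\le j\le i<q$, are linearly independent.*

*Proof.* Take $M=\operatorname{diag}(1,\dots,q)+\Omega$ with $\Omega$ skew-symmetric. For $a<b$ we have $G_{ab}=(b-a)\Omega_{ab}+O(\|\Omega\|^2)$. By the inverse function theorem, these entries can be given any sufficiently small values. This produces $M$.

The matrix $C_{k+j,j}$ is the sum of all words with $k$ letters $G$ and $j$ letters $H$. It vanishes above the $k$th superdiagonal. Its $(a,a+k)$ entry is $G_{a,a+1}\cdots G_{a+k-1,a+k}$ times the complete homogeneous symmetric polynomial of degree $j$ in $2a,2a+2,\dots,2a+2k$. That polynomial is the divided difference of $x^{k+j}$ at these points.

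Given a nontrivial linear relation, let $k$ be the largest value of $i-j$ occurring in it. The $k$th superdiagonal yields a polynomial $f$ with $k\le\deg f<q$ whose $k$th finite difference, with step 2, vanishes at $q-k$ points. But this difference is a nonzero polynomial of degree less than $q-k$. ∎

**Lemma A.3.** *Let $\mathscr A,\mathscr D\subset\mathbb S^p$ be subspaces, neither containing $I$. Suppose the elements of $\mathscr D$ commute and $\dim\mathscr D\le\dim\mathscr A$. For generic $O\in SO(p)$, no nonzero element of $\mathscr D$ is orthogonal to $O\mathscr AO^\top$.*

*Proof.* Replace $\mathscr A$ by a conjugate whose pairing with $\mathscr D$ has the largest possible rank $\ell$, and suppose $\ell<\dim\mathscr D$. Choose nonzero $A\in\mathscr A\cap\mathscr D^\perp$ and $Z\in\mathscr D\cap\mathscr A^\perp$.

Suppose that $O_\tau\to I$ and some rescaling of $\langle O_\tau AO_\tau^\top,\cdot\rangle$ converges on $\mathscr D$. Then the limit vanishes at $Z$. Otherwise it would be independent of the $\ell$ functionals supplied by $\mathscr A$, which all vanish at $Z$, and the rank would exceed $\ell$ for small $\tau$.

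Apply this with $O_\tau=\exp(\tau\Omega)$, dividing by $\tau$. We get $\operatorname{Tr}\{\Omega(AZ-ZA)\}=0$ for every skew $\Omega$, so $A$ and $Z$ commute. Neither is scalar. A common orthonormal eigenbasis therefore contains $v,w$ whose eigenvalues satisfy both $a_v\ne a_w$ and $z_v\ne z_w$.

Every $D\in\mathscr D$ commutes with $Z$, so $v^\top Dw=0$. If $O_\tau$ rotates the plane of $v,w$ through the angle $\tau$, it follows that
$$\langle O_\tau AO_\tau^\top,D\rangle=(a_v-a_w)\sin^2\tau\,(w^\top Dw-v^\top Dv).$$
After division by $\sin^2\tau$, this functional is nonzero at $Z$, a contradiction. ∎

We now prove the theorem in four parts.

**I. The Shared Projections.** Let $e$ be the last coordinate vector if $p$ is odd, and let $e=0$ otherwise. Pad $2q\times2q$ matrices with zeros when necessary. With $M$ from Lemma A.2, set
$$B=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad Q=\frac12\begin{pmatrix}I&I\\I&I\end{pmatrix}.$$
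The matrix $Q$ is a projection of rank $q$.

For $t\ge0$, the matrix $G+tH$ is positive definite and irreducible tridiagonal, so its eigenvalues $\mu_i$ are positive and distinct. Since $(M+tI)(M+tI)^\top=G+tH+t^2I$, the matrix $B+2tQ$ has eigenvalues $t\pm\sqrt{t^2+\mu_i}$, together with $0$ if $p$ is odd. It is therefore paired.

Let $x_i,y_i$ be the left and right singular vectors of $M+tI$. The corresponding eigenvectors of $B+2tQ$ are $(x_i,\pm y_i)/\sqrt2$, so the normal space of $\Sigma$ there is
$$\mathscr N_t=\Big\{\sum_{i=1}^qz_i\,(x_ix_i^\top\oplus y_iy_i^\top)+z_0ee^\top:\ \sum_{i=1}^qz_i=0\Big\}.$$
The leading $q\times q$ block of $Z\in\mathscr N_t$ is $f_Z(G+tH)$, where $f_Z$ is the polynomial of degree less than $q$ with $f_Z(\mu_i)=z_i$.

Let $\Sigma_0\subset\mathbb S^{2q}$ be the manifold of matrices with simple spectrum symmetric about zero. Its normal space at $B$ is spanned by the matrices $x_ix_i^\top\oplus y_iy_i^\top$ for $t=0$. Their leading blocks are polynomials in $G$.

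For $B'\in\Sigma_0$ near $B$, choose unit eigenvectors smoothly, and let $\Gamma$ be the symmetric involution exchanging those of opposite eigenvalues. Thus $\Gamma B'=-B'\Gamma$. Fix $a>\|B\|_{\rm op}$ and use the standard formula (cf. Rabanovich, 2016)
$$P_\pm(B')=\tfrac12\Big\{I_{2q}\pm B'/a+\Gamma\,(I_{2q}-B'^2/a^2)^{1/2}\Big\}+ee^\top.$$
These are projections of rank $\lceil p/2\rceil$, they depend smoothly on $B'$, and $B'=a(P_+-P_-)$. Write $R=P_+(B)$.

**II. Positioning the Data.** For $1\le t\le T$, define
$$\mathscr D_t=\{Z\in\mathscr N_t:\ \deg f_Z<t,\ \langle Z,R\rangle=0\}.$$
The constraint $\sum_if_Z(\mu_i)=0$ leaves at most $t-1$ dimensions for $f_Z$. When $p$ is odd, $\langle Z,R\rangle=0$ then determines $z_0$, because $e^\top Re=1$. Hence $\dim\mathscr D_t\le t-1$. The elements of $\mathscr D_t$ commute, and $I\notin\mathscr D_t$.

Length depends only on the span of the slices and is invariant under orthogonal conjugation. We may therefore assume that the slices $A_1,\dots,A_T$ are linearly independent and that $I\notin\operatorname{span}(A_1,\dots,A_{T-1})$. By Lemma A.3, after one generic conjugation of all slices,
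$$\mathscr D_t\cap\{A_1,\dots,A_{t-1}\}^\perp=\{0\}\qquad(1\le t\le T).\tag{A.1}$$

**III. The Upper Bound.** With unknowns $B'\in\Sigma_0$, $\gamma_t\in\mathbb R$ and $c_{tj}\in\mathbb R$, put
$$B_t=B'+2tQ+\gamma_tP_+(B')+\sum_{j<t}c_{tj}A_j+\epsilon A_t\qquad(1\le t\le T).\tag{A.2}$$
At $\epsilon=0$ and $(B',\gamma,c)=(B,0,0)$, every $B_t$ is paired. We claim that the map $(B',\gamma,c)\mapsto(B_1,\dots,B_T)$ is transverse to $\Sigma^T$ there.

Let $(Z_1,\dots,Z_T)$, with $Z_t\in\mathscr N_t$, be orthogonal to the image of the differential. Varying $\gamma_t$ and $c_{tj}$ gives
$$Z_t\perp R,A_1,\dots,A_{t-1}.\tag{A.3}$$
Varying $B'$ shows that the leading $2q\times2q$ block of $\sum_tZ_t$ is normal to $\Sigma_0$. Writing $f_t=f_{Z_t}$ and taking leading $q\times q$ blocks, we obtain
$$\sum_{t=0}^Tf_t(G+tH)=0$$
for some polynomial $f_0$ of degree less than $q$.

Suppose some $Z_t$ is nonzero, and let $m\ge1$ be the largest such index. Write $f_t(x)=\sum_if_{ti}x^i$. Lemma A.2 gives
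$$\sum_{t=0}^mt^jf_{ti}=0\qquad(0\le j\le i<q),$$
with $0^0=1$. For $i\ge m$, the equations with $j=0,\dots,m$ form an invertible Vandermonde system, so $f_{mi}=0$. Thus $\deg f_m<m$. Now (A.1) and (A.3) force $Z_m=0$, a contradiction. This proves the claim.

By the implicit function theorem, for small $\epsilon\ne0$ the unknowns can be chosen to make every $B_t$ paired. Solving (A.2) successively for $A_1,\dots,A_T$ puts every slice in
$$\operatorname{span}\{P_+(B'),P_-(B'),Q,B_1,\dots,B_T\}.$$
Lemma A.1 completes the proof of (a).

**IV. The Smallest Typical Length.** A model with $2T$ terms has at most $2T(p^2/4+T)$ parameters. This is less than $Tp(p+1)/2$ when $p>4T$. There are finitely many choices of ranks, so the tensors of length at most $2T$ form a semialgebraic set of lower dimension. It remains to represent an open set with $2T+1$ terms.

Choose $A_1,\dots,A_{T-1}$ satisfying (A.1). Modify (A.2) by conjugating $B'+2tQ+\gamma_tP_+(B')$, for every $t$, by one further unknown $O\in SO(p)$. In $B_T$ only, replace $\epsilon A_T$ by $\beta\,OQO^\top$, with $\beta$ also unknown. We claim transversality to $\Sigma^{T-1}\times\{B+2TQ\}$ at the previous base point, with $O=I$ and $\beta=0$.

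An annihilating tuple now has $Z_t\in\mathscr N_t$ for $t<T$, while $Z_T$ is unrestricted. Elements of $\mathscr N_t$ commute with $B+2tQ$, so varying $O$ shows that $Z_T$ commutes with $B+2TQ$. Since this matrix has simple spectrum,
$$Z_T=\sum_i\begin{pmatrix}z_i\,x_ix_i^\top&z_i'\,x_iy_i^\top\\z_i'\,y_ix_i^\top&z_i\,y_iy_i^\top\end{pmatrix}+z_0ee^\top.$$
Varying the block $M$ of $B$ stays within $\Sigma_0$. The other $Z_t$ are block diagonal, so this variation gives $z_i'=0$. Varying $\beta$ then gives $\sum_{i=1}^qz_i=0$. Hence $Z_T\in\mathscr N_T$, and Part III shows that the tuple vanishes.

Apply the implicit function theorem with parameters $(A_1,\dots,A_T,\epsilon)$, and fix a small $\epsilon\ne0$. For all slices in an open set, with $A_T$ near $B+2TQ$, we can make $B_1,\dots,B_{T-1}$ paired and $B_T=A_T$. These slices lie in the span of $3+2(T-1)=2T+1$ projections. ∎

## B Proofs of Theorems 2 and 3

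### B.1 Adding One Node

Call vectors in $\mathbb R^s$ *in general position* if any $s$ or fewer of them are linearly independent.

**Lemma B.1.** *Let $u_k\in\mathbb R^s$ be in general position. For generic subspaces $W_k\subset\mathbb R^m$ of prescribed dimensions $c_k$,*
$$\dim\sum_kW_k\circ u_k=\min\Big\{\sum_kc_k,\ sm\Big\}.$$

*Proof.* One example suffices. Assign coordinate vectors to the $W_k$ in cyclic order. Each coordinate is used $\lfloor\sum_kc_k/m\rfloor$ or $\lceil\sum_kc_k/m\rceil$ times, by distinct indices $k$. The sum splits over coordinates, and general position gives its dimension. ∎

Let $\chi$ be a binary matrix with $p$ rows and one column for each factor. Put $r_k(m)=\sum_{i\le m}\chi_{ik}$. For $0\le m<p$, let $h_m$ be the sum of the Hamming distances from row $m+1$ to the first $m$ rows.

Given projections $P_k\in\mathbb S^m$ of ranks $r_k(m)$, extend them to $P_k^+=P_k\oplus\chi_{m+1,k}$. Let $W_k=\ker P_k$ if $\chi_{m+1,k}=1$, and $W_k=\operatorname{range}P_k$ otherwise. Writing $e=e_{m+1}$, we have
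$$\mathscr T_{P_k^+}=\{(Y\oplus0)+we^\top+ew^\top:\ Y\in\mathscr T_{P_k},\ w\in W_k\},\qquad\sum_k\dim W_k=h_m.\tag{B.1}$$
Generic $P_k$ give generic $W_k$.

### B.2 Proof of Theorem 2

Put $\rho=r/p$, $\phi=2\rho(1-\rho)\le1/2$, $s=\lceil\sqrt T\rceil$ and $n=\lceil(s+3)/\phi\rceil$. We first treat $s$ slices with $n$ factors.

**I. The Binary Matrix.** Fill a $p\times n$ matrix row by row, placing ones in the columns in cyclic order, so that the first $m$ rows contain $N_m=\lceil m\rho n\rceil$ ones. Every column then sums to $r$.

For $m\ge1$, put $x=N_m/(mn)$ and $y=(N_{m+1}-N_m)/n$. Both lie in $[0,1]$ and within $1/n$ of $\rho$. Row $m+1$ uses columns with the smallest current sums, so
$$h_m\ge mn(x+y-2xy)\ge m(n\phi-2)\ge(s+1)m.\tag{B.2}$$
The middle step holds because $x+y-2xy$ is 1-Lipschitz in each variable on the unit square.

**II. Surjectivity.** Fix $u_1,\dots,u_n\in\mathbb R^s$ in general position. Let $F_m\subset\mathbb S^m$ consist of the diagonal matrices supported on the first $\min(s,m)$ coordinates. We show by induction that generic projections of ranks $r_k(m)$ satisfy
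$$\sum_k\mathscr T_{P_k}\circ u_k+F_m\circ\mathbb R^s=\mathbb S^m\circ\mathbb R^s.\tag{B.3}$$
The case $m=0$ is empty, and one example suffices at each step.

If $m<s$, use the $P_k^+$. The old block is covered by induction, the new off-diagonal entries by (B.1), (B.2) and Lemma B.1, and the new diagonal entry by $F_{m+1}$.

If $m\ge s$, then $h_m\ge s(m+1)$. For $b_k\in\mathbb R^m$, consider
$$\widetilde W_k=\{(w,b_k^\top w):w\in W_k\}\subset\mathbb R^{m+1}.$$
As $(P_k,b_k)$ varies, this ranges over all subspaces of its dimension that do not contain $e$. By Lemma B.1, the identity $\sum_k\widetilde W_k\circ u_k=\mathbb R^{m+1}\circ\mathbb R^s$ holds on a nonempty open set of choices. Choose a point of that set at which (B.3) also holds.

Conjugate $P_k^+$, and hence its tangent space, by $\exp\{\tau(eb_k^\top-b_ke^\top)\}$. The last diagonal entry of the conjugated $Y\oplus0$ is $O(\tau^2)$. That of the conjugated $we^\top+ew^\top$ is $2\tau b_k^\top w+O(\tau^2)$.

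Now divide the last diagonal entry of every matrix by $2\tau$. This is a linear automorphism of $\mathbb S^{m+1}$ fixing $F_{m+1}$. As $\tau\to0$, the two kinds of tangent vector tend to
$$Y\oplus0\qquad\text{and}\qquad we^\top+ew^\top+(b_k^\top w)\,ee^\top.$$
Their products with the $u_k$, together with $F_{m+1}\circ\mathbb R^s$, span the whole space. Spanning is an open condition, so (B.3) holds in dimension $m+1$ for small $\tau\ne0$.

**III. Sharing the Base Point.** Take $m=p$. The traceless part of $F_p$ is spanned by at most $s-1$ matrices $e_ie_i^\top-e_1e_1^\top$. Each is a difference of two rank-$r$ projections. Let $F$ be the span of these projections and one more rank-$r$ projection. The spaces $\mathscr T_{P_k}$ are traceless, so (B.3) remains true with $F$ in place of $F_p$.

It follows that the map
$$(P_1',\dots,P_n',\mathcal Y)\mapsto\sum_k(P_k'-P_k)\circ u_k+\mathcal Y,\qquad\mathcal Y\in F\circ\mathbb R^s,$$
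is a submersion at $(P_1,\dots,P_n,0)$. Its image contains a neighborhood of zero. By rescaling, any $s$ symmetric matrices lie in the span of $F$, the fixed $P_1,\dots,P_n$, and $n$ further rank-$r$ projections.

Divide the $T$ slices into at most $s$ groups of size at most $s$, using the same $F$ and $P_k$ for every group. This takes at most $K_0=(s+1)n+2s$ projections, and
$$\phi K_0\le(s+1)(s+\tfrac72)+s\le(s+3)^2\le(\sqrt T+4)^2\le\Lambda=\phi K.$$
Any unused terms receive zero loadings. ∎

### B.3 Proof of Theorem 3

The hypothesis implies $T\ge3$. Order the ranks increasingly.

**I. The Binary Matrix.** We construct a $p\times K$ binary matrix of rank $K$, with column sums $r_k$, such that
$$h_m\le(T-1)m\qquad(0\le m<p).\tag{B.4}$$
Take the first $K$ rows to be the identity matrix. They satisfy (B.4), since their mutual distances equal 2.

Put $\rho_k=(r_k-1)/(p-K)\in[0,1]$ and $\omega_k=\max(1-2\rho_k,0)$. The function $\psi(x)=\max\{2x(1-x),x\}$ is increasing on $[0,\infty)$, and $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$. Hence
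$$\sum_k\rho_k(1+\omega_k)=\sum_k\psi(\rho_k)\le\frac{p}{p-K}\,\Lambda\le T-2.\tag{B.5}$$

For the remaining rows, round the $(p-K)\times K$ matrix whose rows all equal $(\rho_1,\dots,\rho_K)$ to a binary matrix. We can require each of the following sums to be rounded to its floor or ceiling (cf. Doerr et al., 2006):

- every initial segment of a column;
- every initial segment of a row;
- every initial block of complete rows.

Indeed, the first family of index sets is laminar, meaning that any two members are nested or disjoint. So is the union of the other two. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41). The nonempty polytope cut from the unit cube by these constraints therefore has an integral vertex. Its column sums are exactly $r_k-1$.

Let $\xi$ be a rounded row, preceded by $j$ rounded rows, and let $|\xi|$ be its number of ones. By (B.5), $|\xi|\le T-2$. Its total distance to the identity rows is thus
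$$K(|\xi|+1)-2|\xi|\le K(T-1)-2|\xi|.$$

The $\omega_k$ are nonincreasing in $[0,1]$, so summation by parts gives $\sum_k(\xi_k-\rho_k)\omega_k\le1$. The preceding $j$ rounded rows have column sums $j\rho_k+\delta_k$, where $|\delta_k|<1$ and $|\sum_k\delta_k|<1$. By (B.5), their total distance to $\xi$ is
$$j\sum_k\{\rho_k+\xi_k(1-2\rho_k)\}+\sum_k\delta_k(1-2\xi_k)<j(T-1)+1+2|\xi|.$$
Adding the two bounds and using integrality proves (B.4).

**II. Injectivity for $T-1$ Slices.** Fix $u_k\in\mathbb R^{T-1}$ in general position. We claim that, for generic projections $P_k\in\mathbb S^m$ of ranks $r_k(m)$, the system
$$\sum_k(Y_k\circ u_k+P_k\circ a_k)=0,\qquad\sum_k\chi_{ik}a_k=0\quad(m<i\le p)$$
has only the zero solution with $Y_k\in\mathscr T_{P_k}$ and $a_k\in\mathbb R^{T-1}$.

For $m=0$ this holds because $\chi$ has rank $K$. For the inductive step, consider the system at the $P_k^+$ and use (B.1). The new off-diagonal entries give $\sum_kw_k\circ u_k=0$, so every $w_k$ vanishes by (B.4) and Lemma B.1. The new diagonal entry gives $\sum_k\chi_{m+1,k}a_k=0$. What remains is the system in dimension $m$, which proves the claim.

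At $m=p$, the claim says that the parametrization $\Phi$ of the first $T-1$ slices has injective differential at some point, and hence generically.

Let $D$ be the dimension of its domain, and let $C$ be the set where the differential is not injective. Then $\dim\Phi(C)<D$. The restriction of $\Phi$ to the complement of $C$ has discrete semialgebraic fibers, which are finite. Therefore $\dim\Phi^{-1}(\Phi(C))<D$. For generic parameters, the first $T-1$ slices thus have only finitely many representations.

**III. Projections in the Span.** For generic $P_k$, the matrices $P_k$ and $P_jP_k+P_kP_j$, $j<k$, are linearly independent. For an example, take $P_k=v_kv_k^\top\oplus R_k$. Here the $v_k$ form a basis of $\mathbb R^K$ consisting of unit vectors, no two orthogonal, and $R_k\in\mathbb S^{p-K}$ is a projection of rank $r_k-1$. The leading blocks $v_kv_k^\top$ and $(v_j^\top v_k)(v_jv_k^\top+v_kv_j^\top)$ are already independent.

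If $\sum_kc_kP_k$ equals its square, it follows that $c_k^2=c_k$ and $c_jc_k=0$ for $j\ne k$. So the $P_k$ are the only nonzero projections in their span.

**IV. The Last Slice.** Fix generic parameters for the first $T-1$ slices, and write the last slice as $\sum_kb_kP_k$. Any competing representation of the full tensor restricts to one of the finitely many representations in Part II. Let its projections be $P_k'$.

Outside finitely many proper subspaces of vectors $b\in\mathbb R^K$, the condition $\sum_kb_kP_k\in\operatorname{span}(P_1',\dots,P_K')$ forces this span to contain every $P_k$. The two spans then coincide and have dimension $K$. By Part III, the $P_k'$ are a permutation of the $P_k$, and linear independence determines the loadings. The exceptional parameters form a semialgebraic set, which is null by Fubini's theorem and hence has lower dimension. ∎
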